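\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumptions}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dH}{\operatorname{d}_H}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\meas}{\operatorname{meas}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\inter}{\operatorname{int}}

\begin{document}

\title[Discretization of smooth control sets]{Discretization of Smooth Control Sets for Linear Control Systems: An Order Barrier and Optimal Orders}
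\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baier and Le compute the minimum time function of a linear control system from its reachable sets, after replacing the control set $U$ by a polytope. We study how small the resulting error can be for a polytope with $N$ vertices. The system is time-invariant with $n$ states and $m\ge2$ independent inputs, and $U$ is smooth and strongly convex. Order $p$ means that the Hausdorff error of the reachable sets is $O(N^{-p/(m-1)})$, uniformly on a bounded time interval. The best order for polytopes inside $U$ is 2. We show that other polytopes can exceed order 2, but never order 3.

The necessary number of vertices is determined up to a constant factor for every system with $m=n$ and for every controllable system with $m=2$. The generic orders in these cases are $3$ and $2+1/(n-1)$. For $n>m\ge3$ almost every system admits an order above 2. We find the optimal exponent for almost every such system with $n\ge2m-1$, provided that $m\le6$ or the system matrix has a real eigenvalue. The lower bounds carry over to the minimum time function if the reachable sets expand strictly, and the upper bounds if they expand with positive speed.
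\end{abstract}
\maketitle

\section{Introduction}

The minimum time function of a control system can be read off from the reachable sets of the time-reversed dynamics. For linear systems with a convex target these sets are convex and can be computed from supporting points. Baier and Le \cite{BL1,BL2,BL3} built an algorithm on this fact and estimated its error. The algorithm discretizes the time, the normal directions in the state space, and also the control set $U\subset\R^m$. The latter is replaced by one polytope, whose $N$ vertices enter every time step.

A uniform grid of $N$ directions in $\R^m$ has a mesh size of about $N^{-1/(m-1)}$. We therefore say that a sequence of polytopes has \emph{order} $p$ if it changes the reachable sets on a given time interval by $O(N^{-p/(m-1)})$ in the Hausdorff distance. The estimates in \cite[Propositions 2.7 and 3.5]{BL1} guarantee order 1, and the later version \cite{BL3} uses the same discretization. Our question is how far this order can be raised.

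Related work falls into two groups. The first concerns the approximation of convex bodies. By the results of Dudley \cite{Du} and of Bronshtein and Ivanov \cite{BI}, order 2 is always available. For the Hausdorff distance between the polytope and a smooth body this cannot be improved. For the volume difference, too, allowing the polytope to cross the boundary of the body changes only the constant, see \cite{Lu,LSW}. The second group concerns control problems. Polyhedral approximations of the control set are used for discrete-time minimum time problems in \cite{INP}, and the choice of time and space grids for reachable sets is optimized in \cite{RW}. We know of no earlier result which gives an order above 2 for the control set, or which limits the order of arbitrary polytopes.

A higher order is possible because the reachable sets depend only on integrals of the support function of $U$ along adjoint trajectories. Errors of opposite signs can cancel. For instance, if $U$ is the unit disc and the adjoint trajectories are circles, then the regular $N$-gon with perimeter $2\pi$ has order 3. In general, adjoint directions may slow down or stop, and this limits the cancellation.

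In this article we quantify both effects for time-invariant systems with $n$ states, $m\ge2$ independent inputs and a smooth, strongly convex control set, such as a ball. No sequence of polytopes has an order above 3, and polytopes inside $U$, which include those of \cite{BL1}, cannot exceed order 2 (Theorem~\ref{th:barrier}). For every system with $m=n$ we give a formula, exact up to a constant factor, for the necessary number of vertices. It shows that order 3 is attained if, for example, the real eigenvalues of the system matrix are simple (Theorem~\ref{th:full}). For every controllable system with $m=2$ the optimal order is $2+1/k$, where $k\le\infty$ is an algebraic index of the system (Theorem~\ref{th:two}).

For $m\ge3$, $n\ge2m-1$ and almost every system, every order below
\[
\min\Big\{2+\frac1k,\ \frac{(2k+3)(m-1)}{n-1}\Big\}>2,\qquad k=\Big\lfloor\frac{n-1}{m-1}\Big\rfloor,
\]
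is attained. No higher order is possible if $m\le6$ or the system matrix has a real eigenvalue (Theorem~\ref{th:generic}). For $m<n<2m-1$ our result is incomplete: it places the supremum of the orders between $5/2$ and $3$ for almost every system. Proposition~\ref{pr:T} transfers these estimates to the minimum time function under expansion conditions on the reachable sets.

Several tools are borrowed. The decomposition of a positive definite form into forms of rank one, each carrying its own oscillation, follows Nash \cite{Na}. Rescaling a random polytope to remove its mean error appears in \cite{LSW} and, for the mean width, in \cite{GHK}. Independent choices in small cells of the sphere are familiar from discrepancy theory and were used for zonotopes in \cite{BoLi}. We also use van der Corput's argument for oscillatory integrals and a reduction of Gaussian matrices like that in \cite{DE}.

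Section~2 fixes the setting and relates the errors of the reachable sets and of the minimum time function. Section~3 begins with the lower bounds and a general construction of polytopes. Its last three subsections treat the cases $m=n$, $m=2$ and $n>m\ge3$.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $B_r(x)$ for the closed ball. The unit sphere of $\R^m$ is $\Sp$, its dimension is $d:=m-1$, and $\meas$ is its surface measure. For $\xi\in\Sp$ let $\Pi_\xi$ be the orthogonal projection onto $\xi^\perp$. The support function of a nonempty convex compact set $K$ is $H_K(x):=\max_{y\in K}\scal xy$. Recall that $\dH(K,K')=\max_{|x|=1}|H_K(x)-H_{K'}(x)|$.

We work with the time-reversed system $\dot y=Ay+Bu$, started in the target $\mathcal S\subset\R^n$. For a convex compact control set $K\subset\R^m$ its reachable sets are
\[
\RR_K(t):=e^{tA}\mathcal S+\int_0^te^{sA}BK\,ds,\qquad 0\le t\le t_f.
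\]
The truncated minimum time $T_K(x)$ is the smallest $t\in[0,t_f]$ with $x\in\RR_K(t)$. We set $T_K(x):=t_f$ if there is no such $t$.

\begin{Assumption}\label{as}
Throughout the article:
\begin{enumerate}
\item[(i)] $A\in\R^{n\times n}$, the matrix $B\in\R^{n\times m}$ has rank $m\ge2$, and $t_f>0$.
\item[(ii)] $\mathcal S$ and $U$ are convex, compact and nonempty.
\item[(iii)] $H_U\in C^3(\R^m\setminus\{0\})$, and $\nabla^2H_U(\xi)$ is positive definite on $\xi^\perp$ for all $\xi\in\Sp$.
\end{enumerate}
\end{Assumption}

The positive constants $c,C$ may depend on these data and on the parameters $M,\kappa$ below. They never depend on the tolerance $\delta$, which is always taken sufficiently small. We write $a\asymp b$ for $cb\le a\le Cb$.

The supporting point of $U$ in the direction $\xi$ is $y(\xi):=\nabla H_U(\xi)$. By (iii), $y$ is a diffeomorphism of $\Sp$ onto $\partial U$, see \cite[Sec.~2.5]{Sch}. Taylor's formula and compactness give
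\begin{equation}\label{eq:U}
|y(x)-y(\xi)|\asymp|x-\xi|,\qquad H_U(x)-\scal{y(\xi)}x\asymp|x-\xi|^2\qquad(x,\xi\in\Sp).
\end{equation}
Vertices will be located by the following implication, which follows by taking $x'=x+\eps z/|z|$:
\begin{equation}\label{eq:loc}
\scal zx\ge-M\eps^2\ \text{ and }\ \max_{x'\in B_\eps(x)}\scal z{x'}\le M\eps^2
\quad\Longrightarrow\quad|z|\le2M\eps.
\end{equation}

\begin{Definition}
The \emph{error} of a polytope $P\subset\R^m$ is
\[
E(P):=\max_{0\le t\le t_f}\dH(\RR_P(t),\RR_U(t)).
\]
Let $N(\delta)$ be the least number of vertices of a polytope with $E(P)\le\delta$, and let $N_{\rm in}(\delta)$ be this number under the constraint $P\subset U$.
\end{Definition}

Put $f_P:=H_P-H_U$ and $\psi_l(s):=B^\top e^{sA^\top}l$. Where $\psi_l\ne0$, we denote its direction by $\xi_l:=\psi_l/|\psi_l|$. Support functions commute with the set-valued integral, so
\begin{equation}\label{eq:E}
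E(P)=\max_{|l|=1,\ 0\le t\le t_f}\Big|\int_0^tf_P(\psi_l(s))\,ds\Big|,
\qquad f_P(\psi_l)=|\psi_l|\,f_P(\xi_l).
\end{equation}

The hypothesis in part (a) of the next proposition is the standing assumption \cite[Assumptions~2.13(iv)]{BL1}.

\begin{Proposition}\label{pr:T}
Let $P$ be a polytope and $\eta:=\|T_P-T_U\|_\infty$.
\begin{enumerate}
\item[(a)] If $\RR_U(t)\subset\inter\RR_U(t')$ for $0\le t<t'\le t_f$ and $\eta\le t_f/4$, then $E(P)\le C\eta$.
\item[(b)] If there is $c_0>0$ with $\RR_U(t)+c_0(t'-t)B_1(0)\subset\RR_U(t')$ for $0\le t<t'\le t_f$, then $\eta\le E(P)/c_0$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) Let $t\le t_f/2$. Then $\RR_P(t)\subset\RR_U(t+\eta)\subset\RR_U(t)+C\eta B_1(0)$. Applying this to constant controls and a fixed small $t$ shows $P\subset B_C(0)$. Hence $\RR_P(\cdot)$ is Lipschitz with constant $C$.

Every $x\in\partial\RR_U(t)$ has $T_U(x)=t$, so $x\in\RR_P(t')$ for some $t'$ with $|t'-t|\le\eta$. Taking convex hulls gives $\RR_U(t)\subset\RR_P(t)+C\eta B_1(0)$. This bounds the integrals in \eqref{eq:E} for $t\le t_f/2$. An integral over $[t_f/2,t]$ equals one over $[0,t-t_f/2]$ with $l$ replaced by $e^{t_fA^\top/2}l$, so it is bounded as well.

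(b) Let $\tau:=E(P)/c_0$ and $t+\tau\le t_f$. A comparison of support functions gives $\RR_P(t)\subset\RR_U(t+\tau)$ and $\RR_U(t)\subset\RR_P(t+\tau)$. Thus $\eta\le\tau$.
\end{proof}

\begin{Remark}\label{re:T}
The condition in (b) implies the expansion condition in (a). It holds if $m=n$, $\mathcal S=\{0\}$ and $0\in\inter U$. For any $m$, it holds if $0\in U$, $\mathcal S$ is a ball of positive radius centered at the origin and $A+A^\top$ is positive definite. Both claims follow by differentiating $H_{\RR_U(t)}$ in $t$.
\end{Remark}

The functions $\psi_l$ behave like polynomials of bounded degree, uniformly in $l$. We need the following standard form of this fact.

\begin{Lemma}\label{le:exp}
Let $\mathcal E$ be a finite-dimensional space of entire functions. There is a constant $C$ such that the following holds for all $g\in\mathcal E\setminus\{0\}$.
\begin{enumerate}
\item[(a)] There is a set $Z\subset\mathbb C$ of at most $C$ points, containing the zeros of $g$ in $[0,t_f]$, such that
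\[
|g^{(j)}(s)|\le C|g(s)|\min\{1,\dist(s,Z)\}^{-j}\qquad(s\in[0,t_f]\setminus Z,\ j\le n).
\]
\item[(b)] $\max_I|g^{(j)}|\le C\tau^{-j}\max_I|g|$ for $j\le n$ and every closed interval $I\subset[0,t_f]$ of length $\tau>0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By homogeneity and compactness it suffices to consider $g$ near a fixed $g_0\ne0$. Choose an open disc containing $[0,t_f]$ whose boundary contains no zero of $g_0$. By Rouch\'e's theorem, the zeros of $g$ in the disc are constant in number and stay away from the boundary. Let $Z$ be their set, and write $g$ as the product of the monic polynomial with these zeros and a function $\tilde g$. By the maximum principle, $|\tilde g|\asymp1$ in the disc. Leibniz' rule and Cauchy's estimates now give (a). Together with Markov's inequality for the polynomial factor they give (b).
\end{proof}

Our polytopes will have a variable mesh size.

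\begin{Definition}
A \emph{scale function} is a function $r\colon\Sp\to[\sqrt\delta,1]$ with Lipschitz constant at most 1. Its \emph{mesh size} is $\eps(\xi):=(\delta r(\xi))^{1/3}$.
\end{Definition}

We have $\sqrt\delta\le\eps\le\min\{r,\delta^{1/3}\}$ and $|\eps(x)^3-\eps(\xi)^3|\le\delta|x-\xi|$. Since $\delta\le\eps^2$ at both points, it follows for $R\ge1$ that
\begin{equation}\label{eq:mesh}
\begin{aligned}
|x-\xi|\le R\eps(\xi)&\quad\Longrightarrow\quad C_R^{-1}\le\eps(x)/\eps(\xi)\le C_R,\\
|x-\xi|\ge R\eps(\xi)&\quad\Longrightarrow\quad\eps(x)^3\le2R^{-2}|x-\xi|^3.
\end{aligned}
\end{equation}
To a scale function we attach the dyadic quantities
\begin{equation}\label{eq:dyadic}
r_j:=2^{-j},\quad\eps_j:=(\delta r_j)^{1/3},\quad\chi_j:=\max\{0,1-|j+\log_2r|\}\qquad(j\ge0).
\end{equation}
The $\chi_j$ form a partition of unity on $\Sp$. The function $\chi_j$ is positive exactly where $r_j/2<r<2r_j$, and its Lipschitz constant is at most $C/r_j=C\delta\eps_j^{-3}$.

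\section{Approximation of the control set}

\subsection{Lower bounds}

The lower bounds for arbitrary polytopes come from one observation. If an adjoint direction stays near $\xi$ for long enough, then $P$ needs a vertex near $y(\xi)$.

\begin{Lemma}\label{le:dwell}
Let $M\ge1$, $0<\tau\le1$, and let $\eps>0$ be sufficiently small. Suppose that $\xi\in\Sp$ and $l\in\R^n$ satisfy
\begin{equation}\label{eq:dwell}
|l|\le M,\qquad B^\top l=\xi,\qquad|\Pi_\xi\psi_l(s)|\le M\eps\quad(0\le s\le\tau).
\end{equation}
Then every polytope with $E(P)\le\eps^2\tau$ has a vertex in $B_{C\eps}(y(\xi))$. If such an $l$ exists for every $\xi$ in a measurable set $G$, then $N(\eps^2\tau)\ge c\eps^{-d}\meas G$.
\end{Lemma}

\begin{proof}
A common translation of $U$ and $P$ does not change $f_P$, so we may assume $y(\xi)=0$. Let a bar denote the mean value over $[0,c_1\tau]$. We choose the constant $c_1\le\min\{1,t_f\}$ so small that $w:=\scal{\psi_l}\xi$ lies in $[\frac12,2]$ on this interval and the linear map $l'\mapsto\overline{\psi_{l'}}$ has a right inverse of norm at most $C$.

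Let $|l'|\le C_1\eps$, where $C_1$ is fixed below. By \eqref{eq:U} we have $0\le H_U(\psi_{l+l'})\le C\eps^2$ on the interval. Hence \eqref{eq:E} gives
\begin{equation}\label{eq:mean}
\big|\overline{H_P(\psi_{l+l'})}\big|\le C\eps^2.
\end{equation}
For $l'=0$ this yields a time $s$ and a vertex $v$ such that $\scal vx\ge-C\eps^2$, where $x:=\psi_l(s)/w(s)$. Note that $|x-\xi|\le2M\eps$.

If $x'\in B_\eps(x)$, then $|\bar wx'-\overline{\psi_l}|\le7M\eps$. For a suitable $C_1$ we can therefore write $\bar wx'=\overline{\psi_{l+l'}}$ with $|l'|\le C_1\eps$. Jensen's inequality and \eqref{eq:mean} give $\scal v{x'}\le H_P(x')\le C\eps^2$. Now \eqref{eq:loc} shows $|v|\le C\eps$.

By \eqref{eq:U}, the directions served by one vertex have measure at most $C\eps^d$. This proves the last claim.
\end{proof}

\begin{Theorem}\label{th:barrier}
Under Assumptions~\ref{as},
\[
c\,\delta^{-d/3}\le N(\delta)\le N_{\rm in}(\delta)\asymp\delta^{-d/2}.
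\]
\end{Theorem}

\begin{proof}
For $l=B(B^\top B)^{-1}\xi$ we have $|\Pi_\xi\psi_l(s)|\le Cs$. Lemma~\ref{le:dwell} with $G=\Sp$ and $\eps=\tau=\delta^{1/3}$ gives the first inequality. By \eqref{eq:U}, the supporting points for a $c\sqrt\delta$-net of directions show $N_{\rm in}(\delta)\le C\delta^{-d/2}$.

Let $P\subset U$ have $N$ vertices. If $|f_P(\xi)|\le\eps^2$ with $\eps\le\frac12$, then \eqref{eq:U} and \eqref{eq:loc} show that a vertex supporting $P$ in the direction $\xi$ lies in $B_{C\eps}(y(\xi))$. For $\eps=cN^{-1/d}$ this can happen on at most half of $\Sp$. Thus $\int_\Sp|f_P|\ge cN^{-2/d}$. Since $f_P\le0$ and the maps $l\mapsto\psi_l(s)$ are uniformly surjective,
\[
E(P)\ge c\int_0^{t_f}\int_{|l|\le1}|f_P(\psi_l(s))|\,dl\,ds\ge c\int_\Sp|f_P|\ge cN^{-2/d}.\qedhere
\]
\end{proof}

\subsection{Construction of the polytopes}

Near a given normal direction, $U$ agrees to second order with a translated Minkowski sum of discs or ellipsoids. We replace each summand by a polytope whose error has mean zero. The following proposition joins these local approximations into one convex polytope.

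\begin{Proposition}\label{pr:glue}
Let $M,\Lambda\ge1$ and let $r$ be a scale function with mesh size $\eps$. Consider finitely many functions $a_\nu\colon\Sp\to[0,M]$, convex compact sets $K_\nu$, polytopes $Q_\nu$ and numbers $\eps_\nu>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $a_\nu(\xi)>0$, then $M^{-1}\le\eps_\nu/\eps(\xi)\le M$ and $\|H_{K_\nu}\|_{C^3(B_{1/M}(\xi))}\le M$.
\item[(ii)] At each $\xi$ at most $M$ of the $a_\nu$ are positive, and
\[
\sum_\nu a_\nu(\xi)\nabla^2H_{K_\nu}(\xi)=\nabla^2H_U(\xi).
\]
\item[(iii)] The Lipschitz constant of $a_\nu$ is at most $M\delta\eps_\nu^{-3}$.
\item[(iv)] $\dH(Q_\nu,K_\nu)\le M\eps_\nu^2$, and no ball of radius $\eps_\nu$ contains more than $\Lambda$ vertices of $Q_\nu$.
\end{enumerate}
Then there is a polytope $P$ with at most $C\Lambda^M\int_\Sp\eps^{-d}$ vertices such that
\[
\Big|f_P-\sum_\nu a_\nu\,(H_{Q_\nu}-H_{K_\nu})\Big|\le C\delta\quad\text{on }\Sp.
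\]
The constant $C$ and the required smallness of $\delta$ depend only on $U$ and $M$.
\end{Proposition}

\begin{proof}
Put $f_\nu:=H_{Q_\nu}-H_{K_\nu}$ and $F:=H_U+\sum_\nu a_\nu f_\nu$. For $\xi\in\Sp$ consider the polytope
\[
P_\xi:=y(\xi)+\sum_{\nu\colon a_\nu(\xi)>0}a_\nu(\xi)\big(Q_\nu-\nabla H_{K_\nu}(\xi)\big).
\]
By Taylor's formula, Euler's identity and (ii), we have for $x$ near $\xi$
\[
H_{P_\xi}(x)=H_U(x)+\sum_\nu a_\nu(\xi)f_\nu(x)+O(|x-\xi|^3).
\]
Let $x\in\Sp$ and $|x-\xi|\le R\eps(\xi)$. By (i), (iii), (iv) and \eqref{eq:mesh}, each of the at most $2M$ nonzero terms $(a_\nu(x)-a_\nu(\xi))f_\nu(x)$ has modulus at most $C_R\delta$. Since $\eps^3\le\delta$, we obtain
\begin{equation}\label{eq:near}
|H_{P_\xi}(x)-F(x)|\le C_R\delta\qquad\text{if }|x-\xi|\le R\eps(\xi).
\end{equation}

Let $a_\nu(\xi)>0$. By \eqref{eq:loc}, a vertex supporting $Q_\nu$ in a direction $x\in\Sp\cap B_{\eps(\xi)}(\xi)$ lies within $C_0\eps(\xi)$ of $\nabla H_{K_\nu}(\xi)$, for a constant $C_0$. Let $Y_\xi\subset P_\xi$ consist of the sums formed from vertices within this distance. It has at most $C\Lambda^M$ elements, and $H_{\co Y_\xi}=H_{P_\xi}$ on $\Sp\cap B_{\eps(\xi)}(\xi)$.

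By Vitali's lemma there is a finite set $X\subset\Sp$ such that the balls $B_{\eps(\xi)}(\xi)$, $\xi\in X$, cover $\Sp$, while the caps of one fifth of the radius are disjoint. By \eqref{eq:mesh}, $X$ has at most $C\int_\Sp\eps^{-d}$ elements. Set $P:=\co\bigcup_{\xi\in X}Y_\xi$. Then \eqref{eq:near} gives $H_P\ge F-C\delta$ on $\Sp$.

For the reverse inequality let $v\in Y_\xi$ and $x\in\Sp$. The vector $z:=v-y(\xi)$ satisfies $|z|\le C\eps(\xi)$ and $\scal z\xi\le C\eps(\xi)^2$. Also $F(x)\ge H_U(x)-C\eps(x)^2$. With \eqref{eq:U} we get
\[
\scal vx-F(x)\le-c|x-\xi|^2+C\big(\eps(\xi)|x-\xi|+\eps(\xi)^2+\eps(x)^2\big),
\]
where the constants do not depend on $R$. By \eqref{eq:mesh} we can fix $R$ so large that the right-hand side is negative for $|x-\xi|\ge R\eps(\xi)$. For all other $x$, \eqref{eq:near} gives $\scal vx\le F(x)+C_R\delta$.
\end{proof}

By a \emph{disc} $D$ we mean the unit disc of a two-dimensional subspace of $\R^m$. The projection of $x$ to this subspace has polar coordinates $(H_D(x),\phi(x))$. For small $\eps$ let $J:=\lceil1/\eps\rceil$, and let $D^\eps$ be the concentric regular $J$-gon of perimeter $2\pi$ with a vertex at $\phi=0$. Then
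\begin{equation}\label{eq:polygon}
H_{D^\eps}-H_D=H_D\,\beta_\eps(\phi),\qquad
\beta_\eps(\phi)=\frac{\pi/J}{\sin(\pi/J)}\cos\phi-1\quad\Big(|\phi|\le\frac\pi J\Big),
\end{equation}
where $\beta_\eps$ has period $2\pi/J$. We have $|\beta_\eps|\le C\eps^2$, so the pair $(D,D^\eps)$ satisfies (iv) with bounded $M$ and $\Lambda$. The mean of $\beta_\eps$ is zero. Hence it has a periodic primitive $\mathcal B_\eps$ with $|\mathcal B_\eps|\le C\eps^3$.

The decompositions required in (ii) come from the next lemma.

\begin{Lemma}\label{le:frame}
\begin{enumerate}
\item[(a)] There is $\theta\in(0,\frac12]$ with the following property. For all $\xi_0\in\Sp$ and all unit vectors $v_0\perp\xi_0$ there are $d(d+1)/2$ discs $D_i$, with angles $\phi_i$, and functions $b_i\ge0$ of $C^1$-norm at most $C$ such that on $\Sp\cap B_\theta(\xi_0)$
\[
\nabla^2H_U=\sum_ib_i\nabla^2H_{D_i},\qquad H_{D_i}\ge\tfrac12,\qquad
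|\scal{\nabla\phi_i}v|\ge\theta\quad(v\in B_\theta(v_0)).
\]
\item[(b)] There are finitely many ellipsoids $K_i=\Theta_iB_1(0)$, with $\Theta_i$ invertible, and $C^1$-functions $b_i\ge0$ such that $\nabla^2H_U=\sum_ib_i\nabla^2H_{K_i}$ on $\Sp$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The symmetric matrices annihilating $\xi_0$ form a space of dimension $d(d+1)/2$. It has a basis of matrices $ww^\top$ with $w\perp\xi_0$. Their sum is positive definite on $\xi_0^\perp$ and hence congruent to $\nabla^2H_U(\xi_0)$ there. So $\nabla^2H_U(\xi_0)$ has positive coordinates in some basis $(w_iw_i^\top)$ with unit vectors $w_i\perp\xi_0$. After a small perturbation we also have $\scal{w_i}{v_0}\ne0$ for all $i$.

Let $D_i$ be the disc in the span of $\xi_0$ and $w_i$. Then $\nabla^2H_{D_i}(\xi_0)=w_iw_i^\top$ and $\nabla\phi_i(\xi_0)=\pm w_i$. For $x$ near $\xi_0$ the matrices $\nabla^2H_{D_i}(x)$ form a basis of the symmetric matrices annihilating $x$. The coordinates $b_i(x)$ of $\nabla^2H_U(x)$ in this basis are positive and of class $C^1$. Thus the same discs serve a neighborhood of $(\xi_0,v_0)$. Compactness gives uniform constants.

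(b) The basis property and the positivity persist near $\xi_0$ if $H_{D_i}(x)$ is replaced by $(H_{D_i}(x)^2+\eta|x|^2)^{1/2}$ with small $\eta>0$. These are support functions of ellipsoids. A finite partition of unity combines the local decompositions.
\end{proof}

\subsection{Error estimate for fully actuated systems}

If $m=n$, all adjoint directions solve one differential equation on $\Sp$:
\[
\dot\xi=V(\xi):=\Pi_\xi\tilde A\xi,\qquad\tilde A:=B^\top A^\top(B^\top)^{-1}.
\]
Its equilibria are the real unit eigenvectors of $\tilde A$.

\begin{Theorem}\label{th:full}
Let Assumptions~\ref{as} hold with $m=n$. Then
\begin{equation}\label{eq:full}
N(\delta)\asymp\delta^{-d/3}\int_\Sp\big(|V(\xi)|+\sqrt\delta\big)^{-d/3}\,d\xi.
\end{equation}
In particular, suppose that the real eigenvalues of $A$ are semisimple. Let $g$ be their largest multiplicity, with $g=0$ if there are none. Then
\[
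N(\delta)\asymp
\begin{cases}
\delta^{-(n-1)/3}&\text{if }3g<2n+1,\\
\delta^{-(n-1)/3}\log(1/\delta)&\text{if }3g=2n+1,\\
\delta^{-(g-1)/2}&\text{if }3g>2n+1.
\end{cases}
\]
\end{Theorem}

\begin{proof}
Let $L\ge1$ bound $|V|$ and the Lipschitz constant of $V$. Then $r:=\max\{\sqrt\delta,|V|/L\}$ is a scale function, and the right-hand side of \eqref{eq:full} is comparable to $\int_\Sp\eps^{-d}$.

\emph{Lower bound.} For $\xi\in\Sp$ put $l:=(B^\top)^{-1}\xi$ and $\tau:=\eps(\xi)/r(\xi)\le1$, so that $\eps(\xi)^2\tau=\delta$. Gronwall's lemma gives $|\xi_l(s)-\xi|\le C\tau|V(\xi)|\le C\eps(\xi)$ for $s\le\tau$. By Lemma~\ref{le:dwell}, a polytope with $E(P)\le\delta$ has a vertex within $C\eps(\xi)$ of $y(\xi)$ for every $\xi$. If one vertex serves both $x$ and $\xi$, then $|x-\xi|\le C\max\{\eps(x),\eps(\xi)\}$, and so $\eps(x)\asymp\eps(\xi)$ by \eqref{eq:mesh}. The directions served by one vertex therefore contribute at most $C$ to $\int_\Sp\eps^{-d}$.

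\emph{Upper bound.} Let $\theta$ be as in Lemma~\ref{le:frame}. Since $r$ is 1-Lipschitz, the Whitney construction gives points $\xi_\nu$ and a smooth partition of unity $(\zeta_\nu)$ of bounded overlap, with $\zeta_\nu$ supported in $B_{\theta r(\xi_\nu)}(\xi_\nu)$ and $|\nabla\zeta_\nu|\le C/r(\xi_\nu)$. Apply Lemma~\ref{le:frame}(a) at $\xi_\nu$ with $v_0=V(\xi_\nu)/|V(\xi_\nu)|$, or with any admissible $v_0$ if $V(\xi_\nu)=0$. The weights $\zeta_\nu b_i$, the discs $D_i$ and the polygons $D_i^{\eps(\xi_\nu)}$ satisfy the hypotheses of Proposition~\ref{pr:glue}. We obtain a polytope $P$ with at most $C\int_\Sp\eps^{-d}$ vertices. Up to $O(\delta)$, the function $f_P$ is a sum with bounded overlap of terms
\[
u:=\zeta_\nu b_iH_{D_i}\,\beta_{\eps(\xi_\nu)}(\phi_i).
\]

If $r(\xi_\nu)=\sqrt\delta$, then $|u|\le C\delta$. Otherwise $|V-V(\xi_\nu)|\le\theta|V(\xi_\nu)|$ on the support of $\zeta_\nu$. Let $\partial_V$ denote the derivative along $V$. On this support we have $|\partial_V\phi_i|\asymp|V|\asymp r(\xi_\nu)$, and the gradient of $\partial_V\phi_i$ is bounded. Hence $G:=\zeta_\nu b_iH_{D_i}/\partial_V\phi_i$ satisfies $|G|+|\partial_VG|\le C/r(\xi_\nu)$. Since $\eps(\xi_\nu)^3=\delta r(\xi_\nu)$, the function $G\,\mathcal B_{\eps(\xi_\nu)}(\phi_i)$ is $O(\delta)$, and its derivative along $V$ is $u+O(\delta)$.

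Summation gives $f_P=\partial_VW+O(\delta)$ on $\Sp$ for a $C^1$-function $W$ with $|W|\le C\delta$. For $|l|=1$ an integration by parts yields
\[
\int_0^t|\psi_l|\,f_P(\xi_l)\,ds=\int_0^t|\psi_l|\,\frac d{ds}W(\xi_l)\,ds+O(\delta)=O(\delta).
\]
Thus $E(P)\le C\delta$. Replacing $\delta$ by $\delta/C$ proves \eqref{eq:full}.

Finally, let $\mu$ be a semisimple real eigenvalue of multiplicity $g$. If $g=n$, then $V=0$. Otherwise $\tilde A-\mu$ is invertible modulo the eigenspace. Near the eigenspace, $|V|$ is therefore comparable to the distance from it. Its contribution to the integral in \eqref{eq:full} is comparable to $\int_0^1(\rho+\sqrt\delta)^{-d/3}\rho^{n-g-1}\,d\rho$, which gives the three cases.
\end{proof}

\begin{Remark}
Let $m=n$, $\mathcal S=\{0\}$, $0\in\inter U$, and let the real eigenvalues of $A$ be simple. By Proposition~\ref{pr:T} and Remark~\ref{re:T}, the infimum of $\|T_P-T_U\|_\infty$ over polytopes with at most $N$ vertices is comparable to $N^{-3/(n-1)}$. Under the constraint $P\subset U$ it is comparable to $N^{-2/(n-1)}$. In contrast, for $A=0$, as in \cite[Example~2.1]{BL2}, order 2 cannot be exceeded.

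The gain survives the time discretization. For bounded $P$ and $|l|=1$, the function $H_P(\psi_l(\cdot))$ is a maximum of functions with uniformly bounded $C^2$-norm, so its derivative has uniformly bounded variation. The set-valued trapezoidal rule with step size $h$ thus has error $O(h^2)$, uniformly in $P$. In the situation above, $O(h^{-2d/3})$ control values preserve this accuracy of the reachable sets. The condition in \cite[Proposition~3.5]{BL1} asks for at least $ch^{-2d}$.
\end{Remark}

\subsection{Error estimate for systems with two inputs}

Let $m=2$. Denote by $\xi^*$ the rotation of $\xi$ by a right angle, and set
\[
b_\xi:=B\xi^*,\qquad\Delta(\xi):=\det(b_\xi,Ab_\xi,\dots,A^{n-1}b_\xi).
\]
If $\Delta\equiv0$, we define the \emph{index} of the system as $k:=\infty$. Otherwise we expand
\begin{equation}\label{eq:index}
B\xi=\sum_{j=0}^{n-1}c_j(\xi)A^jb_\xi\qquad(\Delta(\xi)\ne0)
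\end{equation}
and let $k$ be the largest $j$ with $c_j\not\equiv0$. The planar double integrator $\ddot x=u$ has $k=\infty$, while generic systems have $k=n-1$.

\begin{Theorem}\label{th:two}
Let Assumptions~\ref{as} hold with $m=2$, and let $(A,B)$ be controllable. If $k=\infty$, then $N(\delta)\asymp\delta^{-1/2}$. Otherwise $n/2\le k\le n-1$ and
\[
N(\delta)\asymp\delta^{-k/(2k+1)}.
\]
\end{Theorem}

\begin{proof}
Let $k=\infty$. The span of all $A^jb_\xi$ is a proper invariant subspace, so by controllability it does not contain $B\xi$. Choose $l$ of least norm orthogonal to it with $\scal l{B\xi}=1$. Then $B^\top l=\xi$ and $\Pi_\xi\psi_l\equiv0$, and $|l|$ is bounded on a set of directions of positive measure. Lemma~\ref{le:dwell} with $\tau=1$ and Theorem~\ref{th:barrier} give the claim.

Now let $k<\infty$. Since $B$ has rank two, $k\ge1$. Using \eqref{eq:index} for two independent directions with $c_k\ne0$, we see that the range of $(B,AB,\dots,A^{k-1}B)$ is invariant under $A$. Hence $n\le2k$.

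\emph{Lower bound.} On a closed arc on which $\Delta$ and $c_k$ do not vanish, define $l$ by $\scal l{A^kb_\xi}=1/c_k(\xi)$ and $\scal l{A^jb_\xi}=0$ for all other $j<n$. Then $l$ is bounded, $B^\top l=\xi$ and $|\Pi_\xi\psi_l(s)|\le Cs^k$. Apply Lemma~\ref{le:dwell} with $\tau=\delta^{1/(2k+1)}$ and $\eps=\tau^k$.

\emph{Passage times.} Let $\rho(\xi)$ be the minimum of 1 and the distance from $\xi$ to the zeros of $\Delta$ on $\Sp$. As $\Delta$ is a form of degree $n\le2k$, Cramer's rule gives $|c_j|\le C\rho^{-2k}$. Suppose that $\xi_l$ stays within a small distance $\eps$ of $\xi$ on a subinterval of $[0,t_f]$ of length $\tau$, and that $\rho(\xi)>0$. Put $g:=\scal{\psi_l}{\xi^*}$ and $w:=\scal{\psi_l}\xi$. On the interval we have $|g|\le2\eps w$, and \eqref{eq:index} says that $w=\sum_{j\le k}c_j(\xi)g^{(j)}$. Lemma~\ref{le:exp}(b) yields $\max w\le C\rho(\xi)^{-2k}\tau^{-k}\eps\max w$. Therefore
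\begin{equation}\label{eq:pass}
\tau\le C\eps^{1/k}\rho(\xi)^{-2}.
\end{equation}

\emph{Upper bound.} Fix $\alpha$ with $\frac{2k}{2k+1}<\alpha<1$ and take the scale function
\[
r:=\max\big\{\sqrt\delta,\ \tfrac13\delta^{(k-1)/(2k+1)}\rho^{3\alpha}\big\}.
\]
Then $\eps\ge c\delta^{k/(2k+1)}\rho^\alpha$, so $\int_\Sp\eps^{-1}\le C\delta^{-k/(2k+1)}$. For the unit disc $D$ we have $\nabla^2H_U=b\nabla^2H_D$ on $\Sp$ with a positive $C^1$-function $b$. Proposition~\ref{pr:glue} and \eqref{eq:dyadic} give a polytope with at most $C\delta^{-k/(2k+1)}$ vertices and
\[
f_P=\sum_jb\chi_j\beta_{\eps_j}(\phi)+O(\delta)\quad\text{on }\Sp.
\]
It suffices to show $E(P)\le C\delta$. The terms with $r_j\le2\sqrt\delta$ sum to $O(\delta)$. For the other nonzero terms we have $\rho\asymp\rho_j$ on the support of $\chi_j$, where $\rho_j$ is defined by $\eps_j=\delta^{k/(2k+1)}\rho_j^\alpha$. These $\rho_j$ belong to a geometric sequence and are at most $C$.

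Fix a unit vector $l$ and $t\le t_f$. Write $\psi=\psi_l$ and $\omega:=\det(\psi,\dot\psi)$. If $\omega\equiv0$, then $\psi$ stays on a line $\R\xi$. In this case $\Delta(\pm\xi)=0$, so $f_P(\pm\xi)=O(\delta)$ and we are done.

Otherwise the angle $\phi$ of $\psi$ satisfies $|\psi|\,ds=W\,|d\phi|$ with $W:=|\psi|^3/|\omega|$. Apply Lemma~\ref{le:exp}(a) to the components of $\psi$, to $\omega$, and to $3\scal\psi{\dot\psi}\omega-|\psi|^2\dot\omega$ unless this function vanishes identically. This splits $[0,t]$ into at most $C$ intervals. In the interior of each, $\psi$ stays in a quadrant, $\phi$ is strictly monotone and $W$ is monotone. The function $\chi_j$ also has at most $C$ intervals of monotonicity. So the $j$-th term contributes at most $C$ integrals
\[
\int_Ib\chi_j\,\beta_{\eps_j}\,W\,d\phi
\]
over arcs $I\subset\{\chi_j>0\}$ on which $W$ is monotone.

Let $I_0$ be the subarc of length $\eps_j$ at the end of $I$ where $W$ is largest, or $I_0:=I$ if $I$ is shorter. By \eqref{eq:pass}, $\mu:=\int_{I_0}W\,d\phi\le C\eps_j^{1/k}\rho_j^{-2}$. The integral over $I_0$ is $O(\eps_j^2\mu)$. On $I\setminus I_0$, the supremum and the variation of $b\chi_jW$ are at most $C\mu/\eps_j$. An integration by parts with $|\mathcal B_{\eps_j}|\le C\eps_j^3$ shows that this part is $O(\eps_j^2\mu)$ as well. The total is at most
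\[
C\sum_j\eps_j^{2+1/k}\rho_j^{-2}=C\delta\sum_j\rho_j^{\alpha(2k+1)/k-2}\le C\delta,
\]
because the last exponent is positive.
\end{proof}

\subsection{Error estimate for generic systems}

Let $n>m\ge3$. In this subsection the integers $k\ge1$ and $q$ are defined by
\[
n-1=kd+q,\qquad0\le q<d.
\]
Thus $k\ge2$ means $n\ge2m-1$. Note also that $k+1\le n-1$. We put
\[
\gamma:=\frac{2d}5\quad\text{if }k=1,\qquad
\gamma:=\max\Big\{\frac{kd}{2k+1},\frac{n-1}{2k+3}\Big\}\quad\text{if }k\ge2.
\]
In both cases $2d/5\le\gamma<d/2$.

Adjoint curves now cross each point of $\Sp$ with many different velocities, and we obtain the cancellation from random polytopes. Slow curves through $\xi$ on the time scale $\sigma\in(0,1]$ are detected by
\[
\lambda(\xi,\sigma):=\min_{|l|=1}\ \max_{0\le j\le k+1}\sigma^j\,|\Pi_\xi B^\top(A^\top)^jl|.
\]
We call $\sigma$ \emph{dyadic} if $\sigma=2^{-i}$ for an integer $i\ge0$. The first lemma shows that $\lambda$ is rarely small.

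\begin{Lemma}\label{le:gauss}
For almost every $(A,B)$ and every $\kappa>0$ there is $C$ such that
\[
\meas\{\xi\colon\lambda(\xi,\sigma)\le\eta\}\le C(\eta\sigma)^{-\kappa}\,\Phi(\eta,\sigma)
\]
for all $\eta\in(0,1]$ and all dyadic $\sigma$, where
\[
\Phi(\eta,\sigma):=\min\big\{1,\ (\eta\sigma^{-k})^{d-q},\ \eta^d\sigma^{1-n}\big\}.
\]
\end{Lemma}

\begin{proof}
Let $A,B$ have independent standard Gaussian entries, and let $\Omega_M$ be the event $\|A\|,\|B\|\le M$. The constants in this proof depend only on $n,m,M,\kappa$. Fix $\xi$. Then $\Gamma:=\Pi_\xi B^\top$ can be regarded as a standard Gaussian $d\times n$ matrix independent of $A$. Put $\eta_j:=\eta\sigma^{-j}$ and assume $\eta_k\le1$, since otherwise $\Phi=1$. Consider the convex set
\[
\mathcal W:=\{l\in B_1(0)\colon|\Gamma(A^\top)^jl|\le\eta_j,\ 0\le j\le k+1\}.
\]

Suppose that $\Omega_M$ occurs and $\lambda(\xi,\sigma)\le\eta$. Then $\mathcal W$ contains a unit vector $l_0$. List the rows of the matrices $\Gamma(A^\top)^j$ by increasing $j$. Choose an orthonormal basis of $l_0^\perp$ such that the $i$-th row vanishes on all basis vectors after the $i$-th. The rows are bounded and the $\eta_j$ are nondecreasing. Hence $\mathcal W\cap l_0^\perp$ contains a box with $d$ sides of length $c\eta_j$ for each $j<k$ and $q$ sides of length $c\eta_k$. The cone over this box with apex $l_0$ shows
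\begin{equation}\label{eq:vol}
\operatorname{vol}\{l\in\mathcal W\colon|l|\ge\tfrac12\}\ge c\,\eta_0^d\cdots\eta_{k-1}^d\,\eta_k^q.
\end{equation}

Next fix $l$ with $\frac12\le|l|\le1$. Let $e_0,\dots,e_{k+1}$ arise from $l,A^\top l,\dots,(A^\top)^{k+1}l$ by orthonormalization. Given $A^\top e_0,\dots,A^\top e_{i-2}$, the vector $A^\top e_{i-1}$ is standard Gaussian. So the numbers $\alpha_i:=\scal{A^\top e_{i-1}}{e_i}$ are independent, and $\alpha_i$ has the chi distribution with $n-i$ degrees of freedom. The coefficient of $e_j$ in $(A^\top)^jl$ is $|l|\alpha_1\cdots\alpha_j$. Given $A$, the vectors $\Gamma e_j$ are independent and standard Gaussian in $\R^d$. Revealing them one by one gives
\[
\mathbb P(l\in\mathcal W\mid A)\le C\prod_{j=0}^{k+1}\min\Big\{1,\frac{\eta_j}{\alpha_1\cdots\alpha_j}\Big\}^d
\le C\prod_{j=0}^{k+1}\Big(\frac{\eta_j}{\alpha_1\cdots\alpha_j}\Big)^{\vartheta d_j}.
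\]
Here $0<\vartheta<1$, $d_j:=d$ for $j\le k$, and $d_{k+1}$ may be chosen as $0$ or $q$. The exponent of $\alpha_i^{-1}$ is at most $\vartheta(n-1-(i-1)d)<n-i$. Thus the expectation is at most $C\prod_j\eta_j^{\vartheta d_j}$.

We integrate over $l$ and divide by the right-hand side of \eqref{eq:vol}. Since $\eta_j\ge\eta$ and $\eta_k^{d-q}\eta_{k+1}^q=\eta^d\sigma^{1-n}$, a choice of $\vartheta$ close to 1 yields
\[
\mathbb P\big(\Omega_M\cap\{\lambda(\xi,\sigma)\le\eta\}\big)\le C\eta^{-\kappa/2}\,\Phi(\eta,\sigma).
\]
By Fubini's theorem, the sum of $(\eta\sigma)^\kappa\meas\{\lambda(\cdot,\sigma)\le\eta\}/\Phi(\eta,\sigma)$ over all dyadic $\eta,\sigma$ is integrable on $\Omega_M$. It is therefore finite almost surely on $\Omega_M$. Let $M$ and $1/\kappa$ run through the positive integers, and use monotonicity for the remaining values of $\eta$.
\end{proof}

For $\eps,\tau\in(0,1]$ we define the set of slow directions
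\[
\Sigma(\eps,\tau):=\{\xi\colon\lambda(\xi,\sigma)<\eps\sigma^2/\tau^2\text{ for some dyadic }\sigma\ge\tau\}.
\]
The second lemma will bound the variance of the error outside this set.

\begin{Lemma}\label{le:energy}
Let $M\ge1$ and $|l|=1$ with $\psi_l\not\equiv0$. The set of all $(s,s')\in[0,t_f]^2$ with
\[
\xi_l(s),\xi_l(s')\notin\Sigma(\eps,\tau),\qquad|\xi_l(s)-\xi_l(s')|\le M\eps
\]
has area at most $C\tau^2\log(2/\tau)$.
\end{Lemma}

\begin{proof}
We drop the index $l$. Apply Lemma~\ref{le:exp}(a) to the nonzero components of $\psi$ and of $|\psi|^2\dot\psi-\scal\psi{\dot\psi}\psi=|\psi|^3\dot\xi$. Let $Z$ be the union of the resulting sets and $\rho(s):=\min\{1,\dist(s,Z)\}$. The chain and product rules give, for $1\le j\le k+1$,
\[
\Big|\frac{d^j}{ds^j}|\psi|\Big|\le C|\psi|\rho^{-j},\qquad|\xi^{(j)}|\le C|\dot\xi|\rho^{1-j}.
\]
Differentiating $\psi=|\psi|\xi$, we obtain $|\Pi_\xi\psi^{(j)}|\le C|\dot\xi|\rho^{1-j}$. Testing the definition of $\lambda$ with the normalized vector $e^{sA^\top}l$ gives $\lambda(\xi(s),\sigma)\le C\sigma|\dot\xi(s)|$ for $\sigma\le\rho(s)$. With the dyadic $\sigma\in(\rho(s)/2,\rho(s)]$ it follows that
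\[
|\dot\xi(s)|\ge c\,\eps\rho(s)/\tau^2\qquad\text{if }\xi(s)\notin\Sigma(\eps,\tau)\text{ and }\rho(s)\ge2\tau.
\]

Each component of $\xi$ has at most $C$ intervals of monotonicity. Hence the part of the curve inside a ball of radius $M\eps$ has length at most $C\eps$, counted with multiplicity. Moreover, the set $\{\rho<2\tau\}$ has length at most $C\tau$. For fixed $s$, the admissible times $s'$ with $\rho(s')\ge\rho(s)$ therefore form a set of length at most $C\tau^2/\max\{\rho(s),\tau\}$. Integrate over $s$ and use the symmetry in $s$ and $s'$.
\end{proof}

\begin{Theorem}\label{th:generic}
Let $n>m\ge3$. For Lebesgue-almost every $(A,B)$ the following holds under Assumptions~\ref{as}.
\begin{enumerate}
\item[(a)] $N(\delta)\le C\delta^{-\gamma-\kappa}$ for every $\kappa>0$.
\item[(b)] $N(\delta)\ge c\,\delta^{-kd/(2k+1)}$.
\item[(c)] If $A$ has a real eigenvalue, then $N(\delta)\ge c\,\delta^{-(n-1)/(2k+3)}$.
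\end{enumerate}
In particular, for $n\ge2m-1$ we have $N(\delta)=\delta^{-\gamma+o(1)}$ if $A$ has a real eigenvalue or $(2k+1)(d-q)\ge d$. In this range the last inequality holds whenever $m\le6$.
\end{Theorem}

\begin{proof}
(a) The argument has three steps. We write $\ell:=\log(1/\delta)$.

\emph{Step 1: the scale function.} Use the numbers in \eqref{eq:dyadic}, and let $\mathcal J$ be the set of $j$ with $2\sqrt\delta\le r_j\le2\delta^{1/5}$. For $j\in\mathcal J$ put
\[
\tau_j:=\delta/\eps_j^2=\eps_j/r_j\le1,\qquad\Sigma_j:=\Sigma(\eps_j,\tau_j).
\]
The sets $\Sigma_j$ grow with $r_j$. Define the scale function
\[
r(\xi):=\min\Big\{\delta^{1/5},\ \min_{j\in\mathcal J}\big(r_j/2+\dist(\xi,\Sigma_j)\big)\Big\}.
\]
Then $\chi_j=0$ on $\Sigma_j$. If $r(\xi)<\delta^{1/5}$ and $r_j/2\le r(\xi)<r_j$, the monotonicity of the sets shows $j\in\mathcal J$ and $\dist(\xi,\Sigma_j)<r_j$. Hence
\begin{equation}\label{eq:count}
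\int_\Sp\eps^{-d}\le C\delta^{-2d/5}+C\sum_{j\in\mathcal J}\eps_j^{-d}\meas\{\dist(\cdot,\Sigma_j)<r_j\}.
\end{equation}

\emph{Step 2: the size of the mesh.} For $x\in\Sp$ close to $\xi$ we have
\[
\lambda(x,\sigma)\le C\big(\lambda(\xi,\sigma)+\sigma|x-\xi|\big).
\]
Indeed, take a minimizer $l$ for $\xi$ and test with the normalization of
\[
l':=l+\scal{B^\top l}\xi\,B(B^\top B)^{-1}(x-\xi).
\]
We have $|\Pi_xB^\top l'|\le|\Pi_\xi B^\top l|$, and the other terms in the maximum change by at most $C\sigma|x-\xi|$.

For $\sigma\ge\tau_j$ we have $\sigma r_j\le\eps_j\sigma^2/\tau_j^2$. So the set measured in \eqref{eq:count} is covered by the $O(\ell)$ sets $\{\lambda(\cdot,\sigma)\le C\eps_j\sigma^2/\tau_j^2\}$ with dyadic $\sigma\ge\tau_j$. We claim that
\begin{equation}\label{eq:Phi}
\eps^{-d}\,\Phi(\eps\sigma^2/\tau^2,\sigma)\le\delta^{-\gamma}\qquad\text{if }\eps^2\tau=\delta,\ \tau\le\sigma\le1.
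\end{equation}
For $k=1$ we have $n-1<2d$, and the left-hand side is at most
\[
\min\{\eps^{-d},\tau^{-2d}\}\le(\eps^{-d})^{4/5}(\tau^{-2d})^{1/5}=\delta^{-2d/5}.
\]
For $k\ge2$ it is largest at $\sigma=\tau$, where it equals
\[
\min\big\{\eps^{-d},\ \eps^{-q}\tau^{-k(d-q)},\ \tau^{1-n}\big\}.
\]
If $\tau\le\delta^{1/(2k+1)}$, the first entry is at most $\delta^{-kd/(2k+1)}$. If $\tau\ge\delta^{1/(2k+3)}$, the third is at most $\delta^{-(n-1)/(2k+3)}$. For fixed $\delta$ the second entry is monotone in $\tau$, and at the two thresholds it takes exactly these two values. This proves \eqref{eq:Phi}.

Since $\eps_j\tau_j\ge\delta$, Lemma~\ref{le:gauss} and \eqref{eq:count} now give $\int_\Sp\eps^{-d}\le C\ell^2\delta^{-\gamma-\kappa}$. For thresholds $\eta>1$ we have $\Phi=1$ and use the trivial bound on the measure.

\emph{Step 3: random polytopes.} For each of the $O(\ell)$ indices with $\chi_j\not\equiv0$, let $Z_j$ be a Poisson process on $\Sp$ of intensity $\ell^2\eps_j^{-d}$. Put
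\[
g_j(x):=\tfrac12\min\{\eps_j,\dist(x,Z_j)\}^2,\qquad Q_j:=(1-\bar g_j)^{-1}\co Z_j,
\]
where $\bar g_j:=\mathbb E\,g_j(x)$ is independent of $x$ by rotation invariance. Divide $\Sp$ into cells of diameter at most $\eps_j$ and measure at least $c\eps_j^d$. With probability tending to 1 as $\delta\to0$, every cell contains between 1 and $C\ell^2$ points of $Z_j$, for every $j$. On this event
\[
H_{Q_j}-1=(\bar g_j-g_j)/(1-\bar g_j)\quad\text{on }\Sp.
\]
Take $b_i$ and $K_i=\Theta_iB_1(0)$ from Lemma~\ref{le:frame}(b). On the same event, Proposition~\ref{pr:glue} applies to the weights $b_i\chi_j$, the sets $K_i$ and the polytopes $\Theta_iQ_j$, with $\Lambda=C\ell^2$. It gives a polytope $P\subset B_C(0)$ with at most $\ell^C\delta^{-\gamma-\kappa}$ vertices.

Fix a unit vector $l$ and $t\le t_f$. The terms with $j\notin\mathcal J$ have $r_j<2\sqrt\delta$ and sum to $O(\delta)$. Up to $O(\delta)$, the integral in \eqref{eq:E} is therefore the sum over $i$ and $j\in\mathcal J$ of
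\[
X_{ij}:=\int_0^tw_{ij}(s)\Big(\bar g_j-g_j\Big(\frac{\Theta_i^\top\xi_l(s)}{|\Theta_i^\top\xi_l(s)|}\Big)\Big)ds.
\]
The weights $w_{ij}$ are deterministic and bounded, and they vanish when $\xi_l(s)\in\Sigma_j$. The variables $X_{ij}$ are defined on the whole probability space and have mean zero.

We use the bounded differences inequality \cite{McD}. If a function $X$ of independent variables changes by at most $c_\nu$ when the $\nu$-th variable is altered, then
\[
\mathbb P(|X-\mathbb EX|>u)\le2\exp\Big(-2u^2\Big/\sum_\nu c_\nu^2\Big).
\]
The variables here are the restrictions of $Z_j$ to the cells. For $c_\nu$ we can take $C\eps_j^2$ times the length of the set of $s$ for which $\xi_l(s)\notin\Sigma_j$ and the argument of $g_j$ is within $\eps_j$ of the $\nu$-th cell. The enlarged cells have bounded overlap, and $\Theta_i^\top$ induces a bi-Lipschitz map of $\Sp$. Lemma~\ref{le:energy} thus gives
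\[
\sum_\nu c_\nu^2\le C\eps_j^4\tau_j^2\ell=C\delta^2\ell.
\]
Consequently $|X_{ij}|\le C\delta\ell$ with probability at least $1-\delta^{n+1}$.

Take a $\delta$-net of $O(\delta^{-n})$ pairs $(l,t)$. With positive probability, the event above and all these bounds on the net hold together. The integral in \eqref{eq:E} is Lipschitz in $(l,t)$ with constant $C$, so $E(P)\le C\delta\ell^2$. As $\kappa$ is arbitrary, (a) follows.

(b) Fix $\xi$ as the first unit vector. The $1+kd$ linear forms in $l$ given by $B^\top l$ and $\Pi_\xi B^\top(A^\top)^jl$, $1\le j<k$, are independent for almost every $(A,B)$. Since this is a condition on minors, one example suffices. With the standard basis $(e_i)$ of $\R^n$, take the shift $Ae_i=e_{i+1}$, $Ae_n=0$, and $B=(e_n,e_1,e_{k+1},\dots,e_{(d-1)k+1})$.

Independence persists for nearby $\xi$. For these directions there is a bounded $l$ with $B^\top l=\xi$ and $|\Pi_\xi\psi_l(s)|\le Cs^k$. Apply Lemma~\ref{le:dwell} with $\tau=\delta^{1/(2k+1)}$ and $\eps=\tau^k$.

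(c) We may assume that $A$ has simple spectrum, $A^\top l_0=\mu l_0$ with $\mu\in\R$, and $\xi_0:=B^\top l_0$ is a unit vector. The maps $\Gamma:=\Pi_{\xi_0}B^\top$ and $\hat A:=A^\top-\mu$ descend to $\R^n/\R l_0$, where $\hat A$ is invertible. We claim that for almost every $B$, on this quotient,
\begin{equation}\label{eq:rank}
(\Gamma\hat A^j)_{0\le j<k}\ \text{is surjective and}\ (\Gamma\hat A^j)_{0\le j\le k}\ \text{is injective}.
\end{equation}
For fixed $B^\top l_0$ the map $\Gamma$ is arbitrary, so again one example suffices. As $\hat A$ has simple spectrum, there is a linear form $g$ such that $g,g\hat A,\dots,g\hat A^{n-2}$ is a basis of the dual space. Split this list into $q$ consecutive blocks of length $k+1$ and $d-q$ of length $k$. The first elements of the blocks, taken as rows of $\Gamma$, satisfy \eqref{eq:rank}.

For $l$ near $l_0$ in the hyperplane $\scal{B^\top l}{\xi_0}=1$ and for small $s$, put
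\[
z_l(s):=\frac{\Pi_{\xi_0}\psi_l(s)}{\scal{\psi_l(s)}{\xi_0}}\in\xi_0^\perp,\qquad F_j(l):=z_l^{(j)}(0).
\]
Identify the tangent space of the hyperplane with $\R^n/\R l_0$. Then $F_j(l_0)=0$, and the derivative of $F_j$ at $l_0$ is $\Gamma\hat A^j$. By \eqref{eq:rank} and the invertibility of $\hat A$, the maps $(F_0,\dots,F_{k-1})$ and $(F_1,\dots,F_k)$ are submersions near $l_0$, and $(F_0,\dots,F_k)$ is an immersion. Hence a small piece $\mathcal M$ of $\{F_1=\dots=F_k=0\}$ around $l_0$ is a manifold of dimension $q$, which $F_0$ embeds into $\xi_0^\perp$.

For small $\tau$ the $\tau$-neighborhood of $F_0(\mathcal M)$ has measure at least $c\tau^{d-q}$. For each $z$ in it there is $l$ within $C\tau$ of $\mathcal M$ with $(F_0,\dots,F_{k-1})(l)=(z,0,\dots,0)$. Then $|F_k(l)|\le C\tau$, and Taylor's formula gives $|z_l(s)-z|\le C\tau^{k+1}$ for $0\le s\le\tau$. After rescaling $l$, this is \eqref{eq:dwell} with $\xi=(\xi_0+z)/|\xi_0+z|$ and $\eps=\tau^{k+1}$. For $\delta=\tau^{2k+3}$, Lemma~\ref{le:dwell} yields
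\[
N(\delta)\ge c\,\tau^{-(k+1)d}\,\tau^{d-q}=c\,\tau^{1-n}.
\]

Finally, $\frac{n-1}{2k+3}\le\frac{kd}{2k+1}$ is equivalent to $(2k+1)(d-q)\ge d$, and this holds for $k\ge2$ and $d\le5$.
\end{proof}

\begin{Remark}
Theorem~\ref{th:generic} leaves the exponent open in two situations. For $m<n<2m-1$ it only gives the bounds $d/3$ and $2d/5$. For $n\ge2m-1$ a gap remains if $A$ has no real eigenvalue and $(2k+1)(d-q)<d$, which requires $m\ge7$ and an even $n\ge18$. We have also not determined the optimal order for the minimum time function when the reachable sets expand strictly, but without positive speed. In that case Proposition~\ref{pr:T} transfers only the lower bounds.
\end{Remark}

\end{document}
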